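# Must Sensitive Transformers Be Brittle? Flat Minima for PARITY at Logarithmic Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Hahn and Rofin (2024) proved that a fixed-depth transformer can fit a highly sensitive function, such as PARITY, only in a sharp minimum. We ask how far this extends as depth grows with the input length $n$. We study transformers that reuse one layer and receive frozen positional encodings at every step. We construct a layer of width four and a ball around it in parameter space, of radius independent of $n$, such that *every* point of the ball computes PARITY on *every* input, at depth $O(\log^2 n)$ and with four blank tokens. With $\lceil n^{1/4}\rceil$ blank tokens, depth $O(\log n)$ suffices on all but a vanishing fraction of inputs. This depth is optimal when layer norm has a positive stabilizing constant. The construction uses bounded weights, ordinary softmax attention, and no layer norm blowup. Conversely, with a positive stabilizing constant, sharpness under perturbations of the encodings persists at every depth $o(n)$.

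## 1 Introduction

Transformers can express PARITY, yet training rarely finds a solution that works on long inputs (Chiang and Cholak, 2022). Hahn and Rofin (2024) explained this through the loss landscape. Attention gives each input bit a weight of order $1/n$. A sensitive transformer must amplify these small contributions, and a slight change of the parameters ruins the amplification. They suggested that this may be a general limitation of parallel differentiable computation at bounded depth, and noted that a scratchpad of $n$ steps escapes their bound.

It is not clear that extra layers should help. Perturbing the weights by a constant $\rho$ moves the activations by about $\rho$ in every layer, which is far more than the $1/n$ contributed by a bit. A network that amplifies the bit would seem bound to amplify the perturbation too.

We show that a transformer with shared weights can separate the two. The perturbation is then the same in every layer, and a suitable amplifier ignores it up to an exponentially small error. This gives flat minima for functions of nearly maximal sensitivity at logarithmic depth.

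**Existing theory finds small solution sets.** The closest results concern fixed depth. We state the first in the notation of Section 3.

**Fact 1** (Hahn and Rofin, 2024, Theorem 6). *A transformer with $L$ layers, width $d>12L$ and outputs in $[-1,1]$ satisfies*
$$\lim_{\rho\to0}\liminf_{n\to\infty}L_{\rho,n}(T)\ \ge\ \liminf_{n\to\infty}\frac{as_n(T)}{2n}-Le^{-\Omega(d)}.$$

Köver et al. (2026) showed that, at fixed depth and sufficient width, the parameters recognizing PARITY with a margin at all large lengths have measure zero. They conjectured positive measure for MAJORITY. For one-layer models with $\log n$-scaled attention, Zhu and Chiang (2026) found that the volume of exact solutions is constant for the first-bit function, $\Theta(1/(n\log n))$ for MAJORITY, and eventually zero for PARITY. Lintilhac and Shaikh (2026) constructed solutions of bounded sharpness for functions of bounded degree and sparsity.

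Many constructions express PARITY, at constant depth (Chiang and Cholak, 2022; Kozachinskiy et al., 2026), in two loops of one layer (arXiv:2612.12433), or as a regular language at logarithmic depth (Liu et al., 2023; Merrill and Sabharwal, 2025). They exhibit particular parameter vectors. We need a whole ball of solutions that does not shrink with $n$.

## 2 Model of Transformers

On $\mathbb R^d$ we use the inner product $\langle z,z'\rangle=z^Tz'/d$ and its norm $|z|$. Let $P$ subtract the mean coordinate, and fix $\epsilon\in[0,1]$. A **layer** maps $z=(z_1,\dots,z_n)$ to
$$\mathcal L_\theta(z)_i=\mathrm{LN}\Big(f^{MLP}\Big(z_i+\sum_j\hat a_{ij}Vz_j\Big)\Big),\qquad \mathrm{LN}(Y)=\frac{PY}{\sqrt{|PY|^2+\epsilon}}.$$
Here $\hat a_{ij}$ is the softmax over $j$ of $(Kz_j)^TQz_i$, and $f^{MLP}$ is a ReLU network with one hidden layer, biases, and a skip connection. There is no mask and no length-dependent scaling of logits.

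On input $x\in\{\pm1\}^n$, a **looped transformer** of depth $L$ computes
$$y_i^{(0)}=\mathrm{emb}(x_i),\qquad y^{(k)}=\mathcal L_\theta\big(y^{(k-1)}+p^{(k)}\big),\qquad T_\theta(x)=v_{out}^Ty_n^{(L)}.$$
The **encodings** $p_i^{(k)}$ are bounded vectors. They may depend on $n$ and on the task, but not on $x$ or on a perturbation of $\theta$. The parameter vector $\theta$ contains the token embeddings, $K,Q,V$, all MLP weights and biases, and $v_{out}$. As in Hahn and Rofin (2024), it excludes the encodings.

This model differs from theirs in two ways: the layers share weights, and encodings are added before every layer. Both features come from the Universal Transformer (Dehghani et al., 2019). We allow arbitrary bounded encodings for each position and layer, as in the embedding tables of Al-Rfou et al. (2019).

## 3 Average Sensitivity and Sharpness

**Definition 2.** For uniformly random $x$, with $x^{\oplus i}$ denoting $x$ with bit $i$ flipped, *average sensitivity* and *sharpness* are
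$$as_n(f)=\tfrac14\sum_i\mathbb E_x\big(f(x)-f(x^{\oplus i})\big)^2,\qquad L_{\rho,n}(T_\theta)=\mathbb E_x\,\mathbb E_{\|\Delta\|_2=\rho}\big(T_{\theta+\Delta}(x)-T_\theta(x)\big)^2.$$

Since $\sqrt{as_n}$ is a seminorm and $as_n(f)\le n\,\mathbb E f^2$,
$$\Big|\sqrt{as_n(f)/n}-\sqrt{as_n(f')/n}\Big|\le\sqrt{\mathbb E(f-f')^2}.\tag{1}$$

**Example Functions.** We write $\mathrm{PARITY}_r(x)=x_1x_2\cdots x_{n-r}$. This is PARITY followed by $r$ blank positions whose contents are ignored, and its average sensitivity is $n-r$. MAJORITY has average sensitivity $\Theta(\sqrt n)$.

The *weight* of an affine form $S=a_0+\sum_ja_js_j$ is $|a_0|+\sum_j|a_j|$. A *threshold gate* outputs $\operatorname{sign}S$, where $S$ has weight at most $n^3$ and $|S|\ge1$ on the inputs that occur. MAJORITY is a single gate.

## 4 Lower Bounds for Sensitive Functions

In this section $\epsilon>0$. The layers may have several heads and need not share weights. We assume that the widths, the number of heads, and the norms of all parameters and encodings are bounded. Constants depend only on these bounds and on $\epsilon$.

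The Lipschitz argument of Hahn (2020) gives a first limit.

**Proposition 3.** *We have $as_n(T)\le C+C^L/n$. Hence $as_n(T)\to\infty$ requires $L=\Omega(\log n)$.*

If the encodings are perturbed, the exponential dependence on depth becomes linear.

**Theorem 4** (Perturbed Encodings). *Let $T^\xi$ be $T$ with independent $\mathcal N(0,\sigma^2\mathrm{Id})$ noise added to every $p_i^{(k)}$. There are $C,\sigma_0>0$ such that, for $0<\sigma\le\sigma_0$, we have $as_n(\mathbb E_\xi T^\xi)\le CL/\sigma^2$ and*
$$\sqrt{\mathbb E_{x,\xi}\big(T^\xi(x)-T(x)\big)^2}\ \ge\ \sqrt{\frac{as_n(T)}n}-\frac C\sigma\sqrt{\frac Ln}.$$

Both proofs are in Appendix A. Under such perturbations, linear sensitivity forces sharpness at every depth $o(n)$. Perturbations of the shared weights behave very differently.

## 5 Sensitive Transformers Can Be Flat

**Theorem 5** (First Main Result). *There are absolute constants $\rho_0,C>0$ and, for each $\epsilon\in[0,1]$, a parameter vector $\theta_0$ with $d=4$, one head and eight hidden units, with the following property. Let $n$ be sufficiently large, and let $f$ be*

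1. *$\mathrm{PARITY}_4$, or*
2. *a function of $x_1,\dots,x_{n-M-2}$ computed by a circuit of $M$ threshold gates.*

*There are encodings of norm at most $10$, of depth $O(\log^2n)$ in the first case and $O(M\log n)$ in the second, such that*
$$|T_\theta(x)-f(x)|\le C\|\theta-\theta_0\|_2<1\tag{2}$$
*for every $x\in\{\pm1\}^n$ and every $\theta$ with $\|\theta-\theta_0\|_2\le\rho_0$.*

Thus $\theta_0$ fits $f$ exactly, the whole ball classifies every input correctly, and $L_{\rho,n}(T_{\theta_0})\le C^2\rho^2$ for $\rho\le\rho_0$. Sharpness is an average over inputs, so a few errors are harmless, and allowing them reduces the depth.

**Theorem 6** (Second Main Result). *Let $\theta_0,\rho_0,C$ be as above and let $f=\mathrm{PARITY}_{\lceil n^{1/4}\rceil}$. For all sufficiently large $n$ there are encodings of norm at most $10$ and depth $O(\log n)$ such that each $\theta$ in the ball satisfies (2) on all but an $n^{-1/21}$ fraction of inputs. Moreover, $T_{\theta_0}$ takes values in $[-1,1]$, and*
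$$\lim_{n\to\infty}\frac{as_n(T_{\theta_0})}{n}=1,\qquad\text{while}\qquad\lim_{\rho\to0}\limsup_{n\to\infty}L_{\rho,n}(T_{\theta_0})=0.$$

The proofs are in Appendices B–D. Most positions simply hold a bit. A few *listen*: their state evolves approximately as $u\mapsto-\lambda u$, and the encodings raise $\lambda$ slowly through $1$.

While $\lambda<1$, a listener settles onto an orbit determined by the perturbed weights, whatever they are. Once $\lambda>1$, deviations from that orbit grow with alternating sign. The unchanging weight error and the slow ramp excite this alternating motion only by an exponentially small amount.

We then apply a tiny pulse to the holders. Their average response is $gS$, where $S$ is an affine form of our choice in the stored bits. The gain $g>0$ is unknown, but it does not affect the sign. The listener therefore evaluates a threshold gate exactly in $O(\log n)$ layers.

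PARITY takes $O(\log n)$ gates. For Theorem 6, the transformer first measures its own gain $g$, and then uses many listeners to obtain $\Omega(\log n)$ digits of the count at a time.

## 6 Implications

**The Depth Threshold.** For looped transformers with $\epsilon>0$, the least depth admitting a flat solution of linear sensitivity is $\Theta(\log n)$. By Proposition 3, this is also the order of the depth needed to express such a function at all. For no $\epsilon\in[0,1]$ can a bound of the form $L_{\rho,n}\ge c\cdot as_n/n-o(1)$, with $c>0$ independent of $\rho$, hold for all looped transformers of logarithmic depth.

**Layer Norm and Curvature.** All normalization factors in our construction stay below $1/7$. By (2), the squared loss in Theorem 5 is at most $C^2\|\theta-\theta_0\|_2^2$. Neither quantity grows with $n$.

**Volume of Solutions.** In any fixed parameter box containing the ball, a constant fraction of parameters classifies all inputs correctly at all large lengths. This holds for PARITY at depth $O(\log^2 n)$, and for MAJORITY with three blanks at depth $O(\log n)$. It contrasts with the fixed-depth results of Köver et al. (2026) and Zhu and Chiang (2026).

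## 7 Discussion

Amplification by period doubling is an old idea. It underlies the parametron (Goto, 1959) and the small-signal amplifiers of Wiesenfeld and McNamara (1985). Exponentially accurate passage through a bifurcation is due to Neishtadt (1987), and was studied for period doubling by Baesens (1991); see the survey by Fruchard and Schäfke (2008). Lemma 8 adapts their method.

The small threshold circuit for PARITY is classical (Kautz, 1961), and Appendix D borrows subranging and dithering from analog-to-digital conversion. Giannou et al. (2023) earlier used looped transformers as programmable machines. Our contribution is to show that one ordinary transformer layer can carry out exact comparisons at resolution $1/n$ when all its weights have errors of constant size.

## 8 Conclusion

With shared weights and frozen layerwise encodings, sensitivity stops implying sharpness at logarithmic depth. With independent noise in the encodings, the implication survives at every sublinear depth. For deep transformers, sharpness arguments must therefore account for how perturbations are correlated across layers and positions.

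## Limitations

Our constructions use both weight sharing and precise, length-dependent encodings in every layer. We do not settle whether flat solutions exist with independently perturbed layers, or with encodings at the input only. Theorem 4 shows that the encodings cannot also tolerate independent noise of constant size when $\epsilon>0$.

The lower bounds assume $\epsilon>0$. For correctness on all inputs, a gap between $\log n$ and $\log^2n$ remains. The radius $\rho_0$ is very small and the results are asymptotic. We make no claim that training finds these minima.

## A Proofs of Proposition 3 and Theorem 4

Here $C$ may change from line to line, and $\operatorname{avg}_j$ is an average over positions. The MLP is Lipschitz, and so is layer norm because $\epsilon>0$. Also $|\mathrm{LN}|\le1$, so bit $n$ contributes $O(1)$ to average sensitivity. Fix $x$ and another position $q\ne n$.

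**Proof of Proposition 3.** All layer inputs are bounded, so $\hat a_{ij}\le C/n$. Differentiating gives
$$|\mathcal L(z)_i-\mathcal L(z')_i|\le C\big(|z_i-z_i'|+\operatorname{avg}_j|z_j-z'_j|\big).$$
Let $D_k=\max_{i\ne q}|y_i^{(k)}(x)-y_i^{(k)}(x^{\oplus q})|$. Then $D_0=0$ and $D_k\le C(D_{k-1}+1/n)$, so $D_L\le C^L/n$. Square and sum over $q$. ∎

**Proof of Theorem 4.** Write the noise as $\sigma\xi_i^{(k)}$ and the noisy layer inputs as $z_i^{(k)}$. Let $W$ consist of all $\xi_q^{(k)}$ and all $z_i^{(k)}$ with $i\ne q$. Given a value for bit $q$, the first $k$ layers of $W$ determine $z_q^{(k)}$ and $y^{(k)}$ recursively. Write $z,y$ for these functions of $W$ under the value $x_q$, and $z',y'$ under $-x_q$.

*Step 1: One layer.* Draw $W$ from the run on $x$, and fix $k$ and $i\ne q$. The layer inputs $z,z'$ differ only at $q$. Both $|z_j|$ and $|z'_j|$ are at most $r_j=C+\sigma|\xi_j^{(k)}|$.

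A head outputs $(1-\hat a_{iq})m_i+\hat a_{iq}Vz_q$, where $m_i$ is its attention average over $j\ne q$ and is the same for $z$ and $z'$. The output therefore changes by at most
$$(\hat a_{iq}+\hat a'_{iq})\big(|m_i|+|Vz_q|+|Vz'_q|\big).$$
Let a bar denote the average over $j\ne q$. Logits have absolute value at most $Cr_ir_j$. By Jensen's inequality, each softmax denominator is at least $(n-1)e^{-Cr_i\bar r}$. Hence
$$\hat a_{iq},\hat a'_{iq}\le\tfrac2ne^{Cr_i(r_q+\bar r)},\qquad |m_i|\le C\operatorname{avg}_{j\ne q}r_je^{Cr_i(r_j+\bar r)}.$$
Put $w_j=e^{Cr_j^2}$ for a large enough $C$. Since $e^{C\bar r^2}\le\bar w$, we obtain $|y_i-y_i'|\le Cw_iw_q\bar w^2/n$. By Hölder's inequality, if $\sigma_0$ is small,
$$\mathbb E|y_i^{(k)}-y_i'^{(k)}|^2\le\frac C{n^2}\,\mathbb E w_1^8\le\frac C{n^2}.\tag{3}$$

*Step 2: All layers.* Given the $\xi_q$ and the earlier layers, the inputs $z_i^{(k+1)}$ with $i\ne q$ are independent Gaussians. Their means under $x$ and $x^{\oplus q}$ differ by $y_i^{(k)}-y_i'^{(k)}$. By the chain rule and (3), the Kullback–Leibler divergence between the two laws of $W$ is
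$$\sum_{k<L}\sum_{i\ne q}\frac{\mathbb E\|y_i^{(k)}-y_i'^{(k)}\|_2^2}{2\sigma^2}\le\frac{CL}{n\sigma^2}.$$
Let $\bar T=\mathbb E_\xi T^\xi$. Use (3) to replace $y_n^{(L)}$ by $y_n'^{(L)}$, and Pinsker's inequality to change the law of $W$. This gives
$$|\bar T(x)-\bar T(x^{\oplus q})|\le\frac Cn+\frac C\sigma\sqrt{L/n}.$$
Thus $as_n(\bar T)\le CL/\sigma^2$. Finally, $\mathbb E(T^\xi-T)^2\ge\mathbb E(\bar T-T)^2$, and (1) completes the proof. ∎

## B Comparisons That Survive Perturbation

Let $\eta>0$ be a sufficiently small absolute constant, and put
$$\kappa=\eta^4,\qquad\rho_0=\kappa^2.$$
Fix $\theta$ with $\|\theta-\theta_0\|_2\le\rho_0$, and let $n$ be large in terms of $\eta$. In this appendix, $O(\cdot)$ hides absolute constants that do not depend on $\eta$. Factors $n^{O(\eta)}$ absorb constants and logarithms. We write $\|\zeta\|_\infty=\max_i|\zeta_i|$.

### B.1 The Layer

Complete $e_0=(1,1,1,1)$ to an orthonormal basis $e_0,e_1,e_2,e_3$, and write $z[l]=e_l^*z=\langle e_l,z\rangle$. Let
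$$\phi(u)=\max\{-6,\min\{20u,\ 6,\ 40-8u\}\}.$$
Its kinks are at $\pm0.3$ and $5\pm0.75$. At $\theta_0$ we set
$$K=Q=0,\qquad V=\kappa e_1e_1^*,\qquad f^{MLP}(z)=\phi(z[1])e_1+z[3]e_2\quad\text{for }|z|<20.$$
Four hidden units compute $\phi$. The four units $\mathrm{ReLU}(z[l]+20)$ supply the linear term and cancel the skip connection. Put
$$\beta_\lambda=\sqrt{64/\lambda^2-\epsilon},\qquad y_\pm=\pm0.6e_1+0.1\beta_1e_2,$$
and set $\mathrm{emb}(\pm1)=y_\pm$ and $v_{out}^Ty=y[1]/0.6$.

Let $F(z)=\mathrm{LN}(\phi(z[1])e_1+z[3]e_2)$ be the unperturbed layer without attention. If all $|z_j|\le12$ and $z_i[3]\ge6$, then
$$\mathcal L_\theta(z)_i=F(z_i)+O(\kappa).\tag{4}$$

Every encoding we use is one of the instructions below, with $|\lambda-1|\le3\eta$, plus possibly a *pulse* of norm at most $n^{-35}$. By (4) and induction, every state has $|y|\le2$, $|y[1]|\le0.65$ and $y[3]=O(\kappa)$. The last column gives the new value of $u=y[1]$, up to $O(\kappa)$.

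| Instruction | Encoding | New value of $u$ |
|---|---|---|
| hold | $\beta_1e_3$ | $\phi(u)/\sqrt{\phi(u)^2+64}$ |
| set$(s)$, $s=\pm1$ | $2se_1+\beta_1e_3$ | $0.6s$ |
| listen$(\lambda)$ | $5e_1+\beta_\lambda e_3$ | $-\lambda u/\sqrt{1+\lambda^2u^2}$ |

A position **stores** $s$ if $|y-y_s|\le\eta^2$. After set$(s)$ it stores $s$. The same is true after hold, provided $su\ge0.3$.

For $|u|\le0.3$, hold at least doubles $|u|$ and keeps its sign, up to $O(\kappa)$. Thus $O(\log(1/\eta))$ holds turn any state with $su\ge\eta^2/2$ into one storing $s$. A stored bit is negated by listen$(1)$ followed by hold.

**Lemma 7** (Readout). *Suppose the last two layers apply hold everywhere. Then $|T_\theta(x)|\le1+O(\|\theta-\theta_0\|_2)$. If position $n$ stores $s$ before these layers, then $T_\theta(x)=s+O(\|\theta-\theta_0\|_2)$.*

*Proof.* Let $\rho=\|\theta-\theta_0\|_2$. On the inputs that occur, $\mathcal L_\theta=\mathcal L_{\theta_0}+O(\rho)$, and $\mathcal L_{\theta_0}$ takes values in $\operatorname{span}(e_1,e_2)$. So the last layer receives $z_n[3]=\beta_1+O(\rho)$. Its output has $y_n[1]=v/\sqrt{v^2+64}+O(\rho)$, where $v$ is a value of $\phi$. Always $|v|\le6$, and $v=6s$ if the position stores $s$. ∎

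### B.2 Bounding the Derivatives

Set
$$\tau=\lceil20\eta^{-1}\ln n\rceil,\qquad\lambda(t)=1+\eta t/\tau.$$
A **round** has steps $t=-3\tau,\dots,3\tau-1$. At step $t$, the *listeners* $i\in I$ receive listen$(\lambda(t))$. All other positions are *holders*: they store a bit and receive hold. Write $\mathcal F_t$ for the resulting map from $y(t)$ to $y(t+1)$. The *class* $c(i)\in\{+,-,0\}$ of a position is its stored bit, or $0$ for a listener.

Consider the convex set of configurations in which holders satisfy $|y_i-y_{c(i)}|\le2\eta^2$, and listeners satisfy $|y_i|\le2$, $|y_i[1]|\le0.7$ and $|y_i[3]|\le\eta^2$. The actual configuration stays in this set, even with pulses added. On it, all ReLU arguments are bounded away from zero, so $\mathcal F_t$ is smooth.

Since $\hat a_{ij}=O(1/n)$ and $\|V\|=O(\kappa)$, the derivative of the head at position $i$ in direction $\zeta$ is $O(\kappa)(|\zeta_i|+\operatorname{avg}_j|\zeta_j|)$. The derivative of LN at $Y$ has norm at most $(|PY|^2+\epsilon)^{-1/2}$. Up to $O(\eta^2)$, this bound is at most $\lambda/8$ for listeners and $1/10$ for holders. The derivative of the MLP has norm $8+O(\kappa)$ and $1+O(\kappa)$, respectively. Hence, at every position,
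$$|\mathcal F_t(y)_i-\mathcal F_t(y')_i|\le\big(\lambda(t)+O(\eta^2)\big)|y_i-y'_i|+O(\kappa)\operatorname{avg}_j|y_j-y'_j|.\tag{5}$$
Second directional derivatives of the head are bounded by attention averages of terms of size $O(\|\zeta\|_\infty^2)$. So, uniformly in $n$ and in the position,
$$\mathcal F_t(y+\zeta)=\mathcal F_t(y)+D\mathcal F_t(y)\zeta+O(\|\zeta\|_\infty^2).\tag{6}$$

### B.3 An Orbit That Absorbs the Perturbation

Suppose all positions of each class have the same state. Then $\mathcal F_t$ reduces to a map $G(Y,\lambda(t))$ on triples $Y=(Y_+,Y_-,Y_0)$, which we give the maximum of the three norms. The map $G$ depends on $\theta$ and on the class proportions. Let $G^*$ be the corresponding map built from $F$. It fixes
$$Y^*(\lambda)=\big(y_+,\ y_-,\ \tfrac18\lambda\beta_\lambda e_2\big).$$
The next lemma is where weight sharing is used.

**Lemma 8.** *There is a real curve $\bar Y(t)=Y^*(\lambda(t))+O(\kappa)$, depending only on $\theta$, $n$ and the class sizes, such that*
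$$\|G(\bar Y(t),\lambda(t))-\bar Y(t+1)\|\le2^{-\tau}\qquad\text{for }|t|\le3\tau.$$

*Proof.* Fix the ReLU activation pattern. Then $G$ and $G^*$ extend holomorphically to a complex neighborhood of $(Y^*(1),1)$ of absolute radius. Indeed, the quantities under square roots stay near positive constants, and the normalized softmax denominators stay near $1$. On this neighborhood $G=G^*+O(\kappa)$.

The matrix $J=D_YG^*(Y^*(1),1)$ is block diagonal. Its holder blocks have the form $ve_3^*$ with $v\in\operatorname{span}(e_1,e_2)$. Its listener block is $-e_1e_1^*$ plus a multiple of $e_2e_3^*$. Its eigenvalues are therefore $0$ and $-1$, and $\|(\mathrm{Id}-J)^{-1}\|\le\mu$ for an absolute constant $\mu\ge1$. Within distance $O(\eta)$ of $(Y^*(1),1)$,
$$\|D_YG-J\|=O(\eta)\le\frac1{4\mu}.\tag{7}$$

Let $r_k=3\tau+(4\mu+1)(\tau-k)$. For complex $t$ with $|t|\le r_0+1$ we have $\lambda(t)=1+O(\eta)$. Start from $Y^0(t)=Y^*(\lambda(t))$, and for $|t|\le r_k$ define
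$$E^k(t)=G(Y^k(t),\lambda(t))-Y^k(t+1),\qquad H^k=(\mathrm{Id}-J)^{-1}E^k,\qquad Y^{k+1}=Y^k+H^k.$$
Let $\varepsilon_k$ be the supremum of $\|E^k\|$ on that disk. Then $\varepsilon_0=O(\kappa+\eta/\tau)=O(\kappa)$.

We show by induction that $\varepsilon_{k+1}\le\varepsilon_k/2$ for $k<\tau$. The induction hypothesis keeps $Y^k$ and $Y^{k+1}$ within $2\mu\varepsilon_0$ of $Y^0$, so (7) applies between them. Suppressing the argument $\lambda(t)$,
$$E^{k+1}(t)=\big[G(Y^k+H^k)-G(Y^k)-JH^k\big](t)+\big[H^k(t)-H^k(t+1)\big].$$
Since $\|H^k\|\le\mu\varepsilon_k$, (7) bounds the first bracket by $\varepsilon_k/4$. For $|t|\le r_{k+1}$, the segment $[t,t+1]$ is at distance at least $4\mu$ from the circle of radius $r_k$. Cauchy's estimate therefore bounds the second bracket by $\varepsilon_k/4$.

Take $\bar Y=Y^\tau$. It is real for real $t$, and $r_\tau=3\tau$. ∎

### B.4 Comparing an Affine Form with Thresholds

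From now on, two designated holders store $+1$ and $-1$.

**Lemma 9.** *Let $|I|\le\sqrt n$. Let $S$ be an affine form of weight at most $n^3$ in the holders' bits $s_j$, and let $|b_i|\le n^3$ for $i\in I$. There is a sequence of $O(\eta^{-1}\log n)$ encodings, independent of $\theta$ and of the stored bits, with the following effect.*

*All holders keep their bits. Put $R=\max\{1,|S|,\max_i|b_i|\}$. Every listener $i$ with*
$$|gS-b_i|\ge Rn^{-1/4}\tag{8}$$
*ends up storing $\operatorname{sign}(gS-b_i)$. Here $g\in[1/2,2]$ depends only on $\theta$, $n$ and the class sizes.*

*Proof.* Write $S=a_0+\sum a_js_j$, summing over the non-designated holders. Give the designated holder storing $\pm1$ the coefficient $(\pm a_0-\sum a_j)/2$. Summing now over all holders, $S=\sum_ja_js_j$ and $\sum_ja_j=0$. Consequently
$$\sum_{j:\,s_j=\pm1}a_j=\pm S/2.\tag{9}$$

Let $\omega=n^{-40}$ and $\gamma=0.006\beta_1$. Run a round with two pulses:

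- At step $\tau$, add $\dfrac{\omega n}{\kappa\gamma}a_je_3$ at each holder $j$.
- At step $\tau+1$, add $\omega b_ie_1$ at each listener $i$.

Both have norm at most $n^{-35}$, so holders keep their bits. After the round, apply $O(\log(1/\eta))$ holds. We track the deviations $\delta_i(t)=y_i(t)-\bar Y_{c(i)}(t)$.

**Step 1: Settling.** For $t<\tau$, (5) and Lemma 8 give
$$\|\delta(t+1)\|_\infty\le(\lambda(t)+O(\eta^2))\|\delta(t)\|_\infty+2^{-\tau}.$$
The product of these factors over $-3\tau\le t<\tau$ is at most $\exp(-4\eta\tau+O(\eta^2\tau))\le n^{-80+O(\eta)}$. Every partial product is at most $n^{11}$, and $2^{-\tau}\le n^{-100}$. Hence $\|\delta(\tau)\|_\infty\le n^{-60}$.

**Step 2: The Linear Response.** At the configuration given by $\bar Y(t)$, permutation symmetry gives
$$(D\mathcal F_t\,\zeta)_i=A_{c(i)}\zeta_i+\frac1n\sum_jB_{c(i)c(j)}\zeta_j.\tag{10}$$
The matrices $A$ collect the residual and query paths, and the matrices $B$ collect the key and value paths. They depend only on $t,\theta,n$ and the class sizes. Differentiating $F$ at $Y^*$ gives, with $\lambda=\lambda(t)$,
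$$\begin{aligned}A_\pm&=(\mp\gamma e_1+\gamma'e_2)e_3^*+O(\kappa),&B_{\pm c}&=O(\kappa^2),\\ A_0&=-\lambda e_1e_1^*+\gamma''e_2e_3^*+O(\kappa),\qquad&B_{0c}&=-\kappa\lambda e_1e_1^*+O(\kappa^2).\end{aligned}\tag{11}$$
Here $\gamma'=(36+\epsilon)/1000$ and $\gamma''=\epsilon\lambda^3/512$, so the terms containing $e_3^*$ have norm at most $1/10$.

Define $\hat\delta$ by $\hat\delta(\tau)=0$ and the linear recursion (10), including the pulses but omitting the listeners from the sum over $j$. The holders then evolve on their own. After the first pulse, their maximum norm shrinks by a factor of at least $8$ per step.

Let $\Sigma_\pm=\frac1n\sum_{c(j)=\pm}\hat\delta_j$. For a listener $i$, the triple $X_i=(\hat\delta_i,\Sigma_+,\Sigma_-)$ obeys a closed linear recursion. By (9), the first pulse enters it as $\Sigma_\pm=\pm\frac{\omega S}{2\kappa\gamma}e_3$. Therefore
$$X_i(t)=\omega\big(S\,X^a(t)-b_i\,X^b(t)\big)\qquad(t\ge\tau+2),$$
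where $X^a,X^b$ are solutions that depend only on $\theta$, $n$ and the class sizes. By (11), the response $X^a$ to the first pulse begins as follows.

| Time | Listener component | $\Sigma_\pm$ |
|---|---|---|
| $\tau+1$ | $O(\kappa)$ | $\frac1{2\kappa}(-e_1\pm\frac{\gamma'}\gamma e_2)+O(1)$ |
| $\tau+2$ | $e_1+O(\eta)$ | $O(1)$ |
| $\tau+3$ | $-e_1+O(\eta)$ | $O(1)$, with $\Sigma_\pm[3]=O(\kappa)$ |
| $\tau+4$ | $e_1+O(\eta)$ | $O(\kappa)$ |

Also $X^b(\tau+2)=(e_1+O(\eta),0,0)$. So both solutions equal $(e_1,0,0)+O(\eta)$ at time $\tau+4$.

Split a solution as $X=(w,X')$, where $w$ is the $e_1$-coordinate of its listener component. Let $\|X'\|$ be the largest norm of the three remaining pieces, and let $\|X\|=\max\{|w|,\|X'\|\}$. By (11),
$$w(t+1)=-\lambda(t)w(t)+O(\kappa)\|X(t)\|,\qquad\|X'(t+1)\|\le\|X(t)\|/8.\tag{12}$$
Since $\lambda(t)\ge1+\eta$, the cone $\{\|X'\|<|w|\}$ is forward invariant. Inside it, $w$ alternates in sign and grows in absolute value.

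Let $t_1=\tau+4+2\lceil5\ln n\rceil$. Then $X^b(t_1)$ has $w\ge1/2$ and $\|X'\|\le w/8$. Both solutions have norm at most $n^{O(\eta)}$ on $[\tau+4,t_1]$.

Define $g$ by requiring that $Z=X^a-gX^b$ have $w(t_1)=0$. Then $Z$ lies outside the cone throughout $[\tau+4,t_1]$. At time $\tau+4$ this says $|1-g|\le O(\eta)(1+|g|)$, so $g\in[1/2,2]$. Outside the cone $\|Z\|=\|Z'\|$, so (12) gives $\|Z(t_1)\|\le n^{-20}$. Thus
$$X_i(t_1)=\omega(gS-b_i)X^b(t_1)+O(\omega Rn^{-20}).\tag{13}$$

**Step 3: The Linearization Error.** For $\tau\le t\le t_1$, the vector $\hat\delta$ with pulses added has norm at most $n^{-35}$ at every position, and at most $\omega Rn^{O(\eta)}$ at listeners. Listeners form at most an $n^{-1/2}$ fraction of the positions. By (5), (6) and Lemma 8, the error $\mathcal E(t)=\|\delta(t)-\hat\delta(t)\|_\infty$ satisfies
$$\mathcal E(t+1)\le(1+4\eta)\mathcal E(t)+O(n^{-70})+\omega Rn^{-1/2+O(\eta)}.$$
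Together with Step 1, this gives $\mathcal E(t_1)\le\omega Rn^{-1/2+O(\eta)}$. Holders have $|\hat\delta_j(t_1)|\le n^{-55}$, so
$$\operatorname{avg}_j|\delta_j(t_1)|\le\omega Rn^{-1/2+O(\eta)}.\tag{14}$$

Fix a listener satisfying (8). Now write its true deviation as $\delta_i=we_1+\delta'$ with $\delta'\perp e_1$. By (13) and the bound on $\mathcal E$, at time $t_1$,
$$\operatorname{sign}w=\operatorname{sign}(gS-b_i),\qquad|w|\ge\tfrac14\omega Rn^{-1/4},\qquad|\delta'|\le|w|.\tag{15}$$

**Step 4: Amplification.** Let $\Pi(t)=\prod_{t_1\le t'<t}\lambda(t')$, and note that $(1+O(\eta^2))^{2\tau}=n^{O(\eta)}$. Averaging (5) over positions and using (14) gives
$$\operatorname{avg}_j|\delta_j(t)|\le\omega R\,\Pi(t)\,n^{-1/2+O(\eta)}\qquad(t_1\le t\le3\tau).\tag{16}$$
Use (5) to remove the deviations at positions other than $i$, and then apply (6). This gives
$$\delta_i(t+1)=A_0\delta_i(t)+O\big(|\delta_i(t)|^2+\operatorname{avg}_j|\delta_j(t)|+2^{-\tau}\big).$$
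Consequently, if $|\delta'|\le|w|<\eta^2$ and $\operatorname{avg}_j|\delta_j|+2^{-\tau}\le\eta^2|w|$ at time $t$, then
$$w(t+1)=-\big(\lambda(t)+O(\eta^2)\big)w(t),\qquad|\delta'(t+1)|\le|w(t+1)|.\tag{17}$$

If (17) has held at all earlier steps, then (15) gives $|w(t)|\ge\omega R\,\Pi(t)\,n^{-1/4-O(\eta)}$. By (16), the condition on the average then holds again. By induction, (17) holds until $|w|\ge\eta^2$. This happens before time $3\tau$, since $\Pi(3\tau)\ge n^{80-O(\eta)}$.

At that moment $u=y_i[1]=w+O(\kappa)$ has the sign of $w$, and $|u|\ge\eta^2/2$. The function $\lambda|u|/\sqrt{1+\lambda^2u^2}$ increases with $|u|$. So each further step flips the sign of $u$ and leaves
$$|u|\ge(1+\eta)\eta^2/2-O(\eta^4)\ge\eta^2/2.$$
Since $3\tau-t_1$ is even, $u(3\tau)$ has the sign of $gS-b_i$. The final holds store this sign. ∎

## C Proof of Theorem 5

The constant $\eta$ is now fixed. Apply Lemma 9 with one listener and $b_i=0$. If $|S|\ge1$, then $R=|S|$ and (8) holds. Thus any threshold gate can be evaluated in $O(\log n)$ layers, with its result written to a position that it does not read.

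**Circuits.** Initially every position stores its input bit. Set two blanks to $+1$ and $-1$. Evaluate the gates in order, using one blank for each and position $n$ for the output. Lemma 7 gives (2), with $C\rho_0<1$ because $\eta$ is small.

**PARITY.** Two blanks are the designated holders. The other two, including position $n$, are scratch space. For stored bits $s,s'$, the three gates
$$c=\operatorname{sign}(s-s'-1),\qquad c'=\operatorname{sign}(s'-s-1),\qquad ss'=\operatorname{sign}(-c-c'-1)\tag{18}$$
let us overwrite $s$ with $ss'$.

Let $\ell=\lceil\log_2n\rceil$. Multiply the bits at positions $2,\dots,\ell+1$ into position $1$, which frees these $\ell$ positions. Let $m<2^\ell$ be the number of $-1$s at the remaining data positions. It is an affine form in the stored bits, and $\mathrm{PARITY}_4(x)=(-1)^m$.

Compute the binary digits $m_{\ell-1},\dots,m_0$ of $m$ into the freed positions, using
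$$2m_j-1=\operatorname{sign}\Big(2\Big(m-\sum_{l>j}2^lm_l-2^j\Big)+1\Big).$$
Each argument is an odd integer given by a form of weight $O(n)$. One more gate writes $1-2m_0$ to position $n$. We have used $O(\log n)$ gates, and Lemma 7 gives (2). ∎

## D Proof of Theorem 6

Let $m$ be the number of $-1$s among the data bits. Put
$$q=\lceil n^{1/20}\rceil,\qquad h=q^{-3},\qquad\Gamma=h\mathbb Z\cap[0,4q].$$
A *register* has a pair of blank positions for each point of $\Gamma$, initially set to $(+1,-1)$. We use 22 registers, which occupy $O(n^{1/5})$ blanks. Set the two designated holders, and set all other blanks to $+1$.

Let $\ell=\lceil\log_2n\rceil$. Read the first $22\ell$ data bits as binary expansions of numbers $\chi_0,\dots,\chi_{21}\in[0,1)$, with $\ell$ digits each. These are affine forms in the data.

**Step 1: Measurements.** Measurement $j$ takes an affine form $S$ with value in $[1,q+\frac12]$. It applies Lemma 9 to $S+h\chi_j$, with register $j$ listening. Both positions of the pair for $b\in\Gamma$ get threshold $b$. Afterwards, the second position of each pair is negated.

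Here $R=4q$. Call the measurement *successful* if $g(S+h\chi_j)$ is at distance at least $4qn^{-1/4}$ from $\Gamma$. Its *outcome* $o_j$ is the largest grid point not exceeding $g(S+h\chi_j)$, so
$$|o_j-gS|\le2h.\tag{19}$$

After a successful measurement, the first bit $s_b$ of pair $b$ is $+1$ exactly when $b\le o_j$. Every function $\psi$ of the outcome is then an affine form of weight $O(q^4\max|\psi|)$:
$$\psi(o_j)=\psi(0)+\sum_{b\in\Gamma,\ b>0}\big(\psi(b)-\psi(b-h)\big)\frac{1+s_b}2.\tag{20}$$
Each pair again contains one $+1$ and one $-1$. As long as measurements succeed, all of them therefore have the same class sizes and **the same gain** $g=g(\theta,n,m)$.

**Step 2: Measuring the Gain.** Measurement $0$ uses $S=1$, so $|o_0-g|\le2h$. Put $N=\lfloor qo_0\rfloor$. Then
$$N/q=g+O(1/q),\qquad q-3\le N/o_0\le q,\qquad gN/o_0=N+O(q^{-2}).\tag{21}$$
By (20), $N/o_0$ is an affine form. Here and below, a function of an outcome is defined to be zero wherever its formula divides by zero.

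**Step 3: Measuring the Count.** We maintain an integer estimate $\hat m_j$, given by an affine form, with $|m-\hat m_j|\le U_j$. The bounds $U_j$ depend only on $n$ and $j$. Start from $\hat m_0=0$ and $U_0=n$. While $U_{j-1}\ge1$, measurement $j$ uses
$$S=\frac N{o_0}+\frac{m-\hat m_{j-1}}{8U_{j-1}}.$$
By (19) and (21),
$$o_j=N+\frac{g\,(m-\hat m_{j-1})}{8U_{j-1}}+O(q^{-2}).$$
The middle term has absolute value at most $1/4$, so the nearest integer $[o_j]$ equals $N$. The single outcome $o_j$ thus records both the gain and the residual. By (21),
$$\frac{8U_{j-1}\,q\,(o_j-[o_j])}{[o_j]}=m-\hat m_{j-1}+O(U_{j-1}/q).$$
Let $\psi_j(o_j)$ be the integer nearest to the left side, and put $\hat m_j=\hat m_{j-1}+\psi_j(o_j)$. By (20), this is again an affine form. Since $m-\hat m_{j-1}$ is an integer, rounding at most doubles the error. We may therefore take $U_j=C'U_{j-1}/q$ for an absolute constant $C'$.

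For large $n$ we reach $U_j<1$ at some $j\le21$, and then $\hat m_j=m$. All forms used have weight $O(nq^5)\le n^3$. Finally,
$$f(x)=(-1)^m=\prod_j(-1)^{\psi_j(o_j)}.$$
By (20), each factor is an affine form with value $\pm1$, so one gate stores it. We multiply the factors using (18) and write the result to position $n$. The whole computation has a bounded number of rounds, hence depth $O(\log n)$. If all measurements succeed, Lemma 7 gives (2).

**Step 4: The Failure Probability.** Fix $\theta$ and all data bits after the first $22\ell$. Then $m$ has at most $22\ell+1$ possible values.

For each such value $m'$, run the numerical recursion of Steps 1–3 with the constants $m'$ and $g(\theta,n,m')$, on independent uniform $\chi_j\in2^{-\ell}\mathbb Z\cap[0,1)$. The value $S$ in measurement $j$ depends only on $\chi_0,\dots,\chi_{j-1}$. Given these, failure confines $\chi_j$ to $O(1)$ intervals of length
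$$O(qn^{-1/4}/h)=O(n^{-1/20}).$$
Since $2^{-\ell}\le1/n$, this recursion fails with probability $O(n^{-1/20})$.

Up to its first failure, the actual computation agrees with the recursion for $m'=m$. A union bound over $m'$ shows that it fails on at most an $O(n^{-1/20}\log n)\le n^{-1/21}$ fraction of inputs.

**Step 5: Sensitivity and Sharpness.** By Lemma 7, $|T_{\theta_0}|\le1$ and $T_\theta=O(1)$ on all inputs. Hence $\mathbb E(T_{\theta_0}-f)^2\to0$, and (1) gives $as_n(T_{\theta_0})/n\to1$. Applying Step 4 to both $\theta_0$ and $\theta_0+\Delta$ gives, for every $\rho\le\rho_0$,
$$L_{\rho,n}(T_{\theta_0})\le C^2\rho^2+O(n^{-1/21}).$$
Let $n\to\infty$ and then $\rho\to0$. ∎
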